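# Finding Associations in Signed Data via Spectrally Biased Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biased pair sampling finds the similar pairs of a nonnegative data set in time governed by the input size and the sum of all pairwise similarities. If weights can be negative, as they are for correlation, it also pays for every contribution that later cancels. We show that this cost can be avoided, and that the similarities can even be squared. Given two sets of real unit vectors with $N$ nonzero entries in total, we find all pairs with inner product at least $\Delta$ in absolute value in time $O((N+F)^{1+\varepsilon}\Delta^{-c})$. Here $F$ is the sum of the squared inner products between the two sets, $\varepsilon>0$ is arbitrary, and $c$ depends only on $\varepsilon$. For $\Delta=N^{-o(1)}$ this is almost optimal. The published bound from compressed matrix multiplication has exponent $1.346$, and would have exponent $4/3$ even if $\omega=2$. Our exponent is $\max(1,4\omega/9)+\varepsilon$, where $\omega$ is the matrix multiplication exponent, so the recent bound $\omega\le 9/4$ is exactly what is needed.

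## I. Introduction

In association mining we are given a sequence of transactions, and look for pairs of items that behave alike. Often an item occurs with a *weight*, such as a rating, a price change, or a deviation from the mean. An item is then a sparse real vector with one coordinate per transaction. After normalization, the cosine similarity $s(i,j)$ of two items is an inner product, and we want the pairs with $|s(i,j)|\ge\Delta$.

For unweighted data, the BiSam algorithm of Campagna and Pagh [1] runs in time nearly linear in the input size plus $\Delta^{-1}\sum_{i,j}s(i,j)$. The second term is the bound on the output size given by Markov's inequality. The guarantee needs no support pruning and no assumption on the data: a pair costs little whenever its similarity is small. In this paper we ask whether a guarantee of this kind holds for arbitrary real weights.

### A. Overlap versus similarity

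It is noted in [1] that the sampling extends to weighted items. With weights of both signs, however, a sampler meets two vectors $a,b$ according to their *overlap* $\sum_t|a_tb_t|$, and not their similarity $|\sum_t a_tb_t|$. Orthogonal unit vectors can have overlap $1$. The difficulty arises even for ordinary market baskets, because Pearson correlation and the $\chi^2$ measure [2] subtract the mean from each item. We need a method that avoids looking at pairs whose contributions cancel, without knowing which pairs these are.

### B. Previous work

Let $n$ be the number of items, $m$ the number of transactions, $N$ the number of nonzero weights, and $F=\sum_{i,j}s(i,j)^2$.

*Sampling pairs.* The method of Cohen and Lewis [3], like BiSam, pays for the total overlap on signed data. Diamond sampling [4] computes scores with expectation proportional to $s(i,j)^2$, but its sample size is again determined by absolute values of weights.

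*Locality-sensitive hashing.* For sets, concatenating two min-wise hash values [5] gives a running time in terms of squared Jaccard coefficients. For signed vectors, hashing [6], [7] gives exponents that tend to $2$ as the constant $\Delta$ decreases, even if all uninteresting pairs are orthogonal.

*Compressed matrix multiplication.* Pagh [8] exploits cancellation by sketching the matrix of similarities. This takes time $\tilde O(N+mF/\Delta^2)$, so $F$ is paid once per transaction. Bringmann, Fischer and Nakos [9] reduce the problem to sparse matrix multiplication and obtain $\tilde O((N+F/\Delta^2)^{1.346})$. The exponent of the underlying algorithm [10] is $4/3$ if $\omega=2$.

*Outlier correlations.* Valiant [11] showed that fast matrix multiplication finds a planted correlated pair (the *light bulb problem*) with a subquadratic exponent independent of the constant $\Delta$. Karppa, Kaski and Kohonen [12] improved the time to $n^{2\omega/3+\varepsilon}$; see also Alman [13]. This term does not shrink for sparse inputs. In addition, [12] spends $n^{\Omega(1)}$ time on each pair above the background level. Other subquadratic methods [14], [15] assume that the matrix of similarities is approximately sparse.

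### C. Our results

Let $A$ and $B$ be any real matrices whose rows have norm at most $1$, and let $F=\|AB^T\|_F^2$. For every $\varepsilon>0$ we give a randomized algorithm that, with high probability, reports every entry of $AB^T$ of magnitude at least $\Delta$, reports none of magnitude below $(1-\varepsilon)\Delta$, and runs in time

$$O\big((N+F)^{1+\varepsilon}\,\Delta^{-c(\varepsilon)}\big).$$

This is Corollary 7. Only similarities *between* the two matrices are counted, and the rows within each may be arbitrarily correlated. A self-join is the case $A=B$. As $s^2\le|s|$, the bound also holds with the sum of absolute similarities in place of $F$.

The statement uses the bound $\omega\le9/4$ of [16] (see also [17]) as a black box. With the earlier bound $\omega<2.372$ [18], the same proof gives exponent $1.055$. The result is meant for thresholds $\Delta=N^{-o(1)}$. For polynomially small thresholds, the bounds of [1], [8], [9] can be better.

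The proof has two new parts. The first is a reduction, free of fast matrix multiplication, to low-dimensional subproblems whose sizes $k$ satisfy $\sum k^{3/2}\lesssim N+F$. The second is an algorithm for outlier correlations that needs only about $kK$ extra time when each of $k$ vectors has up to $K$ correlated partners.

Several tools are borrowed. Ridge regression was used as a soft spectral projection in [19], and we compute it by the randomized Kaczmarz method [20]. Our sampling rule uses one random number per transaction, as in [1], [21], and is evaluated from sketches as in precision sampling [22]. The group test is that of [11]–[13], with bitwise decoding as in [8], [15]. The analysis of pivots combines a sampling argument in the style of Clarkson [23] with a van der Corput-type inequality, as used in [7].

### D. Notation

The rows of $A$ and $B$ are $a_i,b_j\in\mathbb R^m$, and $s(i,j)=\langle a_i,b_j\rangle$. Put $Z=N+F$. After deleting empty rows and transactions we have $n,m\le N$. We assume that $N$ exceeds a sufficiently large constant and that $1/N\le\Delta\le1$, since otherwise brute force meets our bounds. Arithmetic on reals takes constant time. For a matrix, $\|\cdot\|$ is the operator norm.

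Fix a constant $\bar\omega>\omega$ with $\bar\omega\ge9/4$, and a constant $0<\varepsilon<1$. The notation $O^*(\cdot)$ hides a factor $(\Delta^{-1}\log N)^{O(1)}$, whose exponent depends only on $\bar\omega$. "With high probability" (whp) means with probability $1-N^{-c'}$, for any desired constant $c'$. We use only polynomially many such events, and may therefore assume that they all occur.

We need two standard linear sketches.

- **(S1)** [24] For $0<\xi<1$, a scaled random sign matrix with $O(\xi^{-2}\log N)$ rows whp preserves a given inner product $\langle v,v'\rangle$ to within $\xi\|v\|\|v'\|$. This includes the case $v=v'$. We call $\xi$ the accuracy.
- **(S2)** [9, Lemma 7] For an integer $p\ge1$ there is a random matrix $S$ with $O(p\log^2(pN))$ rows and $m$ columns with the following property. Given $Sv$, we can compute in time linear in its length a sparse $\hat v$ that whp satisfies $\|\hat v-v\|_\infty\le\|v\|/\sqrt p$.

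## II. Our algorithm

### A. Algorithm idea

Suppose that each item has $d$ nonzero weights of equal magnitude, and that all nonzero eigenvalues of $A^TA$ and $B^TB$ are close to $\beta$. Two things follow.

First, a transaction contains at most about $\beta d$ items of $B$, since its squared weights sum to at most about $\beta$. Second, an item of $A$ with even one similar partner has a substantial component in the row space of $B$. It therefore contributes about $\beta$ to $F$, and we may spend about $d+\beta$ time on it.

Now sample transactions so that each item keeps only a few. Instead of listing all pairs in a sampled transaction, search it with a light bulb algorithm of exponent $3/2$. This costs $\sqrt{\beta d}\le d+\beta$ per item.

There are two obstacles. Real spectra are not flat, so we split both matrices into spectral bands. This makes the vectors dense, but we will need to access them only through linear sketches. Moreover, an item can have about $\beta$ correlated partners in one transaction, which swamps the light bulb algorithm. We discover most of these pairs geometrically and subtract them.

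### B. Implementation

Let $L=\lceil\log_2N\rceil$, $\mathcal T=\{1,2,4,\dots,2^L\}$, and

$$\gamma=\frac{\Delta}{(L+1)^2},\qquad \rho=\frac\gamma8,\qquad\delta=\rho^C,\qquad\delta'=\frac{\delta^2}2,\qquad\theta=(\delta')^C .$$

Here $C\ge3$ is a constant such that $\frac{C+1}{C-2}\,\omega<\bar\omega$. All five reciprocals are $O^*(1)$. Fig. 1 gives an overview of the algorithm.

```
procedure SignedSam(A, B, Δ)
  build the filters of A and of B;
  for all α, β in 𝒯 do          (if α < β, swap the roles of A and B)
    find the active items I and J;
    give each i in I one of α/β colors, independently at random;
    for all d in 𝒯 do
      repeat Θ(log N / γ²) times
        sample the buckets I_t, J_t and cut them into blocks;
        list the correlated pairs of each block as candidates;
  return the candidates that pass the final check;
```
*Fig. 1. The SignedSam algorithm. One execution of the innermost loop is a round.*

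**Filters.** Lemma 1 constructs from $A$ symmetric $m\times m$ matrices $P_\tau$, $\tau\in\mathcal T$, with $\|P_\tau\|\le1$, whose sum is the identity. Each can be applied to a vector in time $O(N\log N)$. Informally, $P_\tau$ keeps the eigenvectors of $A^TA$ with eigenvalue near $\tau$. Let $Q_\tau$ be the corresponding matrices for $B$. By symmetry we describe only the case $\alpha\ge\beta$. Define

$$x_i=P_\alpha a_i,\qquad y_j=Q_\beta b_j,\qquad w_j=P_\alpha y_j .$$

These vectors have norm at most $1$, and $\langle x_i,y_j\rangle=\langle a_i,w_j\rangle$.

We never write them down. Their inner products with a vector $v$ are the entries of $AP_\alpha v$, $BQ_\beta v$ and $BQ_\beta P_\alpha v$. Hence any linear map with $O^*(1)$ rows can be applied to all of them in time $O^*(N)$. This includes sketches of $Bx_i$ and $Ay_j$, since for instance $\langle Bx_i,v\rangle=\langle x_i,B^Tv\rangle$.

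**Active items.** If $\beta=1$, let $I$ contain all items of $A$. Otherwise use (S1) to estimate each $\|Bx_i\|^2$ within a factor $2$, and let $I$ contain the items with estimate at least $\beta\gamma^2/16$. Define the set $J$ of items of $B$ in the same way, using $\alpha$ and $\|Ay_j\|^2$.

**Sampling.** A round with parameter $d$ uses all of $J$, and those $i\in I$ for which $a_i$ has more than $d/2$ and at most $d$ nonzeros. Set

$$\nu=\frac{\gamma^2}{4d},\qquad\Lambda=\left\lceil\frac{32\,(1+\ln(1/\nu))}{\gamma^2}\right\rceil .$$

For each transaction $t$, independently, let $r_t$ be the maximum of $\nu$ and a uniform number in $[0,1]$. For $v\in\mathbb R^m$ write $v^*=(v_t/\sqrt{r_t})_t$. We fill buckets $I_t$ and $J_t$ as follows.

- If $\|a_i^*\|^2\le\Lambda$, put $i$ in every $I_t$ with $|a^*_{it}|\ge1$.
- Estimate $\|w_j^*\|^2$ within a factor $2$ by (S1), and skip $j$ if the estimate exceeds $2\Lambda$. Otherwise $\|w_j^*\|^2\le4\Lambda$, so (S2) with $p=64\Lambda$ gives every coordinate of $w_j^*$ to within $1/4$. Put $j$ in every $J_t$ whose estimated coordinate has magnitude at least $3/4$.

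**Blocks.** For each $t$ and each color, consider $J_t$ and the items of that color in $I_t$. Let their numbers be $v$ and $u$, respectively. If both are nonzero, cut the larger set into $\lceil\max(u,v)/\min(u,v)\rceil$ pieces of size at most $\min(u,v)$. Each piece forms a *block* together with the smaller set.

In a block, items are represented by the vectors $\Phi x_i/2$ and $\Phi y_j/2$, where $\Phi$ is a sketch (S1) of accuracy $\theta$. These vectors have dimension $O^*(1)$ and norm at most $1$. Using Lemma 4, we list the pairs in the block with inner product at least $\rho$ in magnitude. Those that join an item of $A$ to an item of $B$ become candidates.

**Final check.** Estimate $s(i,j)$ for each candidate from a sketch (S1) of the original rows, with accuracy $\varepsilon\Delta/2$. Report the pair if the estimate has magnitude at least $(1-\varepsilon/2)\Delta$.

**Example.** Let $A=B$ consist of many groups of $d^2$ items, each group having $d$ transactions of its own with random weights $\pm1/\sqrt d$. Then $N$ and the expectation of $F$ are $\Theta(nd)$, while the total overlap is $nd^2$. The relevant bands are $\alpha,\beta\approx d$. A block has about $d^2$ items, and searching it with exponent $3/2$ costs $d$ per item.

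Suppose instead that all $a_i=(1,1)/\sqrt2$ and all $b_j=(1,-1)/\sqrt2$. Both transactions contain every item, yet $F=0$. Here the weight lies in high bands, in which no item is active.

## III. Analysis of running time

### A. The filters

**Lemma 1.** *In time $O^*(N)$ we can construct symmetric matrices $P_\tau$, $\tau\in\mathcal T$, of norm at most $1$ and summing to the identity, such that whp each can be applied to a vector in time $O(N\log N)$ and, for all $v$,*

1. $\|AP_\tau v\|\le2\sqrt\tau\,\|v\|$;
2. $\|P_\tau v\|\le\sqrt{2/\tau}\,\|Av\|+2N^{-2}\|v\|$ *if $\tau\ge2$;*
3. $\|AP_\tau B^T\|_F\le\sqrt F+1$.

*Proof.* Let $A$ have $n_1$ rows. For $\tau\in\mathcal T$ with $\tau<2^L$, put $h_\tau(x)=\tau/(\tau+x)$. We first approximate $h_\tau(A^TA)$.

Let $\bar A=[A,\ \sqrt\tau\,\mathrm{Id}]$, with rows $\bar a_i$ and row space $V$. Let $\Pi$ be the orthogonal projection onto $V^\perp$. Its upper left $m\times m$ submatrix is

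$$\mathrm{Id}-A^T(AA^T+\tau\,\mathrm{Id})^{-1}A=h_\tau(A^TA).$$

Let $\Pi_i$ be the orthogonal projection onto $\bar a_i^\perp$. It fixes $V^\perp$ and maps $V$ into $V$. For $v\in V$ we have $\|\bar Av\|^2\ge\tau\|v\|^2$, and $\|\bar a_i\|^2\le2\tau$. So for uniformly random $i$,

$$\mathbb E\|\Pi_iv\|^2=\|v\|^2-\frac1{n_1}\sum_i\frac{\langle\bar a_i,v\rangle^2}{\|\bar a_i\|^2}\le\Big(1-\frac1{2n_1}\Big)\|v\|^2 .$$

Let $W$ be a product of $T=O(n_1\log N)$ such projections, chosen independently, once and for all. Summing over an orthonormal basis of $V$ gives $\mathbb E\|W-\Pi\|_F^2\le n_1e^{-T/(2n_1)}$. Since $W\Pi=\Pi W=\Pi$, we have $W^TW-\Pi=(W-\Pi)^T(W-\Pi)$. By Markov's inequality this matrix has norm at most $N^{-2}$ whp.

Let $R_\tau$ be the upper left $m\times m$ submatrix of $W^TW$. Then $0\preceq R_\tau\preceq\mathrm{Id}$ and $\|R_\tau-h_\tau(A^TA)\|\le N^{-2}$. Applying $\Pi_i$ takes time proportional to the number of nonzeros of $a_i$, and whp each $i$ is chosen $O(\log N)$ times. Thus $R_\tau$ can be applied in time $O(N\log N)$.

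Set $R_{1/2}=0$, $h_{1/2}=0$, $R_{2^L}=\mathrm{Id}$ and $h_{2^L}=1$. Define $P_\tau=R_\tau-R_{\tau/2}$ and $f_\tau=h_\tau-h_{\tau/2}$. The $P_\tau$ have norm at most $1$, their sum telescopes, and

$$\|P_\tau-f_\tau(A^TA)\|\le2N^{-2}.\tag{1}$$

We have $\|A\|_F^2,\|B\|_F^2\le N$, so the spectrum of $A^TA$ lies in $[0,2^L]$. On this interval $0\le f_\tau\le1$, and

$$xf_\tau(x)^2\le xh_\tau(x)\le\tau,\qquad f_\tau(x)^2\le1-h_{\tau/2}(x)\le 2x/\tau\quad(\tau\ge2).$$

Together with (1), these give claims 1 and 2. Finally, $Af_\tau(A^TA)B^T=f_\tau(AA^T)AB^T$ has Frobenius norm at most $\sqrt F$. The error (1) adds at most $2N^{-2}\cdot N\le1$, which gives claim 3. ∎

### B. The size of the blocks

For a block with vectors $z_1,\dots,z_k$, write $\Gamma_\varphi(i)=\{j:|\langle z_i,z_j\rangle|\ge\varphi\}$. The next lemma is the heart of the reduction.

**Lemma 2.** *In each round, whp the block sizes $k$ satisfy*

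$$\sum k=O^*(Z/\beta),\qquad\sum k^{3/2}=O^*(Z),$$

*and $|\Gamma_\theta(i)|=O^*(\beta)$ for every item of every block.*

*Proof.* By Lemma 1, claim 3, $\sum_i\|Bx_i\|^2=\|AP_\alpha B^T\|_F^2=O(Z)$. If $\beta>1$, each item of $I$ contributes at least $\beta\gamma^2/32$ to this sum. If $\beta=1$, then $|I|\le N$. The same reasoning applies to $J$, so

$$|I|=O^*(Z/\beta),\qquad|J|=O^*(Z/\alpha).\tag{2}$$

By claim 1, applied to $A$ and to $B$, every vector $e$ of norm at most $1$ satisfies

$$\sum_i\langle x_i,e\rangle^2\le4\alpha,\qquad\sum_j\langle y_j,e\rangle^2\le4\beta,\qquad\sum_j\langle w_j,e\rangle^2\le4\beta.\tag{3}$$

If $j\in J_t$, then $|w_{jt}^*|\ge1/2$ and hence $w_{jt}^2\ge\nu/4$. Taking $e$ to be the $t$th basis vector in (3) gives $|J_t|\le16\beta/\nu=O^*(\beta d)$.

Each $i$ lies in at most $\Lambda$ buckets, and each $j$ in at most $16\Lambda$. At most $2N/d$ items of $I$ take part in the round. Each $J_t$ is used for at most $\alpha/\beta$ colors. By (2), the numbers $u,v$ in the definition of the blocks, taken over all transactions and colors, therefore satisfy

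$$\sum u=O^*\Big(\frac Z{\max(\beta,d)}\Big),\qquad\sum v=O^*\Big(\frac Z\beta\Big),\qquad\max v=O^*(\beta d).$$

One pair $(u,v)$ contributes $O(u+v)$ to $\sum k$, which proves the first bound. It contributes $O(u\sqrt v+v\sqrt u)$ to $\sum k^{3/2}$. We have

$$\sum u\sqrt v=O^*\Big(\frac{Z\sqrt{\beta d}}{\max(\beta,d)}\Big)=O^*(Z),$$

and by Cauchy–Schwarz,

$$\sum v\sqrt u\le\Big(\max v\cdot\sum v\cdot\sum u\Big)^{1/2}=O^*\Big(\Big(\beta d\cdot\frac Z\beta\cdot\frac Zd\Big)^{1/2}\Big)=O^*(Z).$$

Finally, if two block vectors have inner product at least $\theta$ in magnitude, then so do the vectors they represent. By (3), a fixed $x_i$ or $y_j$ has at most $4\beta/\theta^2$ such partners among the $y$'s, and at most $4\alpha/\theta^2$ among the $x$'s. By a Chernoff bound, whp only $O(\beta/\theta^2+\log N)$ of the latter receive any one color. A block uses a single color. ∎

### C. Searching a block

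Fix a block $z_1,\dots,z_k$. A *grid* consists of two families of subsets of $[k]$, the row groups and the column groups. Each family has $O^*(k^{2/3})$ disjoint groups, each of size $O^*(k^{1/3})$. A *cell* is a product $G\times H$ of a row group and a column group.

The following is the test of [11]–[13], modified to ignore a given set of pairs.

**Lemma 3.** *Let $\varphi\in\{\rho,\delta'\}$. Given a grid and a set $\mathcal S\subseteq[k]^2$, we can flag cells in time $O^*(k^{2\bar\omega/3}+|\mathcal S|)$ so that whp:*

- *every cell containing a pair $(i,j)\notin\mathcal S$ with $|\langle z_i,z_j\rangle|\ge\varphi$ is flagged;*
- *every flagged cell contains a pair $(i,j)\notin\mathcal S$ with $|\langle z_i,z_j\rangle|\ge\varphi^C$.*

*Proof.* Apply (S1) with accuracy $\varphi^C$ to obtain vectors $\hat z_i\in\mathbb R^h$. As $\varphi\le1/\log N$, we can take $h\le\varphi^{-2C-2}$. Put $\kappa=\varphi^{1-C}/4\ge\varphi^{2-C}$ and $\eta=\frac{C+1}{C-2}$, so that $h\le\kappa^{2\eta}$. Let $g'$ be the largest group size, and let $\ell$ be the least positive even integer with $\kappa^\ell\ge4g'$. Then $\kappa^\ell=O^*(k^{1/3})$, and hence $h^{\ell/2}=O^*(k^{\eta/3})$.

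Draw independent uniform signs $\sigma_i,\sigma'_j$. For each cell define

$$Y=\sum_{(i,j)\in(G\times H)\setminus\mathcal S}\sigma_i\sigma'_j\langle\hat z_i,\hat z_j\rangle^\ell .$$

Suppose all pairs in this sum have $|\langle z_i,z_j\rangle|<\varphi^C$. Then $\mathbb EY^2\le g'^2(2\varphi^C)^{2\ell}$, so $|Y|\ge(\varphi/2)^\ell$ has probability at most $g'^2/\kappa^{2\ell}\le1/16$.

Suppose instead that some pair in the sum has $|\langle z_i,z_j\rangle|\ge\varphi$. Fix all signs except $\sigma_i$ and $\sigma'_j$. The average of $\sigma_i\sigma'_jY$ over their four values is $\langle\hat z_i,\hat z_j\rangle^\ell\ge(\varphi/2)^\ell$. So $|Y|\ge(\varphi/2)^\ell$ has probability at least $1/4$.

We repeat the experiment $O(\log N)$ times, and flag the cells where this event occurs in at least one eighth of the trials. Both guarantees follow from Chernoff bounds.

It remains to compute the values $Y$. Let $q_i=\hat z_i^{\otimes\ell/2}$. The sum over the whole cell is the entrywise inner product of the matrices

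$$\sum_{i\in G}\sigma_iq_iq_i^T\qquad\text{and}\qquad\sum_{j\in H}\sigma'_jq_jq_j^T .$$

Each of these is a matrix product with all dimensions $O^*(k^{\eta/3})$. Since $\eta\omega<\bar\omega$, we get all of them in time $O^*(k^{2/3+\bar\omega/3})=O^*(k^{2\bar\omega/3})$. Their inner products, for all cells, form one matrix product with all dimensions $O^*(k^{2\eta/3})$. This takes time $O^*(k^{2\bar\omega/3})$. Finally we subtract the term of each pair in $\mathcal S$ from its cell, exactly, in time $O^*(1)$ per pair. ∎

A grid has only about $k^{4/3}$ cells, while a block may have many more correlated pairs. We now show that all but about $k^{4/3}$ of them can be found by other means.

**Lemma 4.** *If $|\Gamma_\theta(i)|\le K$ for all $i$, then whp all pairs with $|\langle z_i,z_j\rangle|\ge\rho$ can be listed in time $O^*(k^{2\bar\omega/3}+kK)$.*

*Proof.* Let $g=\lceil k^{1/3}\rceil$.

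*Step 1: neighborhoods of pivots.* Make each item a *pivot* independently with probability $1/g$. Whp there are $O((k/g)\log N)$ pivots. Apply Lemma 3 with $\varphi=\delta'$ and $\mathcal S=\emptyset$. The row groups are the single pivots, and the column groups partition $[k]$ into $\lceil k/g\rceil$ sets of size at most $g$. Since $\theta=(\delta')^C$, each pivot has at most $K$ flagged cells. Scanning them gives $\Gamma_{\delta'}(p)$ for every pivot $p$, at a total cost of $O^*((k/g)\cdot K\cdot g)=O^*(kK)$.

*Step 2: covering most pairs.* As $\delta\ge\delta'$, we now know the pivots in each $\Gamma_\delta(i)$. Among them, greedily choose a maximal set $V_i$ whose pairwise inner products are below $\delta'$ in magnitude. With suitable signs,

$$|V_i|\,\delta\le\Big\langle z_i,\sum_{p\in V_i}\pm z_p\Big\rangle\le\Big\|\sum_{p\in V_i}\pm z_p\Big\|\le\sqrt{|V_i|+|V_i|^2\delta^2/2}.$$

Hence $|V_i|\le2/\delta^2$. The set $U_i=\bigcup_{p\in V_i}\Gamma_{\delta'}(p)$ therefore has size $O^*(K)$, and can be computed in time $O^*(K)$.

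Every pivot $p\in\Gamma_\delta(i)$ belongs to $U_i$. For $p\notin V_i$ this follows from maximality, and for $p\in V_i$ from $\|z_p\|^2\ge\delta^2$. We claim that whp

$$|\Gamma_\delta(i)\setminus U_i|\le D\quad\text{for all }i,\qquad\text{where }D=\Theta(g\,\delta^{-2}\log N).\tag{4}$$

For an item $i$ and any $V\subseteq[k]$ with $|V|\le2/\delta^2$, the set $\Gamma_\delta(i)\setminus\bigcup_{p\in V}\Gamma_{\delta'}(p)$ does not depend on the choice of pivots. If it has more than $D$ elements, it contains no pivot with probability at most $e^{-D/g}$. There are $N^{O(1/\delta^2)}$ such sets, so whp every one of size above $D$ contains a pivot. The set for $V=V_i$ contains none. This proves (4).

*Step 3: the remaining pairs.* Let $\mathcal S$ consist of the pairs $(i,j)$ with $j\in U_i$ or $i\in U_j$. There are $O^*(kK)$ of them, and we check each directly. Call a pair *residual* if it lies outside $\mathcal S$ and $|\langle z_i,z_j\rangle|\ge\delta$. By (4) and symmetry, each row and each column contains at most $\min(D,k)\le\sqrt{kD}$ residual pairs.

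Let $M=\lceil8\sqrt{kD}\rceil$, so that $k^{2/3}\le M=O^*(k^{2/3})$. Assign each item to one of $M$ row groups and to one of $M$ column groups, independently and uniformly. Whp the result is a grid. A given residual pair shares its cell with another residual pair with probability at most

$$2\sqrt{kD}/M+kD/M^2<1/2 .$$

For each bit position of an index, apply Lemma 3 twice, with $\varphi=\rho$ and the set $\mathcal S$. The first time, restrict the row groups to indices having a $1$ in that position. The second time, restrict the column groups instead. Suppose $(i,j)$ is the only residual pair in its cell and $|\langle z_i,z_j\rangle|\ge\rho$. Since $\delta=\rho^C$, the restricted cell is flagged exactly when it contains $(i,j)$. So the flags spell out $i$ and $j$.

We decode one pair from each of the $O^*(k^{4/3})$ cells and check it directly. After $O(\log N)$ independent grids, whp every required pair has been found. ∎

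### D. Total running time

There are $O^*(1)$ rounds. Filters, sketches and buckets cost $O^*(N)$ in total, and forming the blocks of a round takes time $O^*(N+\sum k)$. By Lemmas 2 and 4, searching them costs $O^*(1)$ times

$$\sum\big(k^{2\bar\omega/3}+k\beta\big)\le\Big(\sum k^{3/2}\Big)^{4\bar\omega/9}+\beta\sum k=O^*\big(Z^{4\bar\omega/9}\big),$$

where we used $4\bar\omega/9\ge1$. The final check costs $O^*(1)$ per candidate. We have shown:

**Theorem 5.** *Let $\bar\omega>\omega$ and $\bar\omega\ge9/4$. Let $A$ and $B$ be real matrices with rows of norm at most $1$ and $N$ nonzeros in total. Then whp SignedSam runs in time*

$$\Big(N+\sum_{i,j}s(i,j)^2\Big)^{4\bar\omega/9}\Big(\frac{\log N}\Delta\Big)^{O(1)} .$$

*Discussion.* The algorithm does not need to know $F$. No algorithm can have a worst-case bound below $N+F$: the input must be read, and if all rows are standard basis vectors then the output has exactly $F$ pairs.

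The use of fast matrix multiplication also has an explanation. A light bulb instance with $n$ random sign vectors of length $\lceil\sqrt n\rceil$ and one planted pair has $\mathbb EZ=O(n^{3/2})$. So any algorithm for our problem with exponent $e$ solves such instances with exponent $3e/2$, for every constant correlation. For $e=4\omega/9$ this is the exponent $2\omega/3$ of [12].

## IV. Analysis of error probability

**False negatives.** Suppose $|s(i,j)|\ge\Delta$. The filters sum to the identity, so $s(i,j)=\sum_{\alpha,\beta}\langle P_\alpha a_i,Q_\beta b_j\rangle$. Hence $|\langle x_i,y_j\rangle|\ge\gamma$ for some $\alpha,\beta$, and by symmetry we may assume $\alpha\ge\beta$. We follow the pair through the algorithm.

*Both items are active.* If $\beta>1$, then claim 2 of Lemma 1, applied to $B$, gives

$$\gamma\le|\langle Q_\beta x_i,b_j\rangle|\le\|Q_\beta x_i\|\le\sqrt{2/\beta}\,\|Bx_i\|+\gamma/2 .$$

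So $\|Bx_i\|^2\ge\beta\gamma^2/8$, and $i\in I$. If $\beta=1$, then $i\in I$ by definition. In the same way $j\in J$.

*They meet in a bucket.* Consider a round whose parameter $d$ matches $a_i$, and put $\mu_t=\min(a_{it}^2,w_{jt}^2)$. By Cauchy–Schwarz,

$$\gamma\le|\langle a_i,w_j\rangle|\le\sum_t\sqrt{\mu_t}\,\max(|a_{it}|,|w_{jt}|)\le\Big(2\sum_t\mu_t\Big)^{1/2}.$$

Although $w_j$ is dense, at most $d$ of the $\mu_t$ are nonzero. Those below $\nu$ thus sum to at most $\gamma^2/4$, and the others sum to at least $\gamma^2/4$. For the latter, the events $r_t\le\mu_t$ are independent and have probability $\mu_t$. At least one of them occurs with probability at least $1-e^{-\gamma^2/4}\ge\gamma^2/8$.

Since $\mathbb E[1/r_t]=1+\ln(1/\nu)$, each of $\|a_i^*\|^2$ and $\|w_j^*\|^2$ exceeds $\Lambda$ with probability at most $\gamma^2/32$. So with probability at least $\gamma^2/16$, both are at most $\Lambda$ and some $t$ has $|a_{it}^*|,|w_{jt}^*|\ge1$. In that case $i\in I_t$ and $j\in J_t$. Whp this happens in one of the $\Theta(\gamma^{-2}\log N)$ rounds.

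*The pair is reported.* In that round the two items share a block. Their block vectors have inner product at least $(\gamma-\theta)/4\ge\rho$ in magnitude, so Lemma 4 makes the pair a candidate. Its estimate in the final check has magnitude at least $(1-\varepsilon/2)\Delta$.

**False positives.** Whp the final sketch estimates all similarities to within $\varepsilon\Delta/2$. So no pair with $|s(i,j)|<(1-\varepsilon)\Delta$ passes the check. We have shown:

**Theorem 6.** *Whp SignedSam reports every pair with $|s(i,j)|\ge\Delta$, and no pair with $|s(i,j)|<(1-\varepsilon)\Delta$.*

Since $\omega\le9/4$ [16], [17], we may take $\bar\omega=\frac94(1+\varepsilon/2)$ in Theorem 5 and absorb the logarithmic factors.

**Corollary 7.** *For every $0<\varepsilon<1$ there is a constant $c$ such that the guarantee of Theorem 6 is achieved whp in time $O\big((N+\|AB^T\|_F^2)^{1+\varepsilon}\Delta^{-c}\big)$.*

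## V. Variants and extensions

When the algorithm is run on parts of an input below, logarithms and error probabilities refer to the size of the whole input.

### A. Pearson correlation

Subtracting the mean destroys sparsity, but the Haar basis restores it. Assume $m\le N$, and place the transactions at the leaves of a balanced binary tree. For each internal node, take a unit vector that sums to zero, is constant on each of the node's two subtrees, and vanishes elsewhere. These $m-1$ vectors form an orthonormal basis of the vectors with sum zero.

A row and its centered version have the same coefficients in this basis. If the row has $d$ nonzeros, then $O(d\log m)$ coefficients are nonzero, and they can be computed in that time. After discarding constant rows and normalizing, inner products are Pearson correlations. So *Corollary 7 holds with $s(i,j)$ equal to the Pearson correlation, and $N$ the size of the uncentered input.* For binary data this covers the $\chi^2$ measure, which equals $m\,s(i,j)^2$, and it finds negative as well as positive associations.

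### B. Independent items

Suppose the transactions are independent and identically distributed, and each item is independent of all but $r$ other items. A uniformly permuted centered unit vector $y$ satisfies $\mathbb E\,yy^T=(\mathrm{Id}-\mathbf 1\mathbf 1^T/m)/(m-1)$. So an independent pair of nonconstant rows has expected squared correlation $1/(m-1)$, and

$$\mathbb EF\le n(r+1)+n^2/(m-1).$$

By Markov's inequality, for $\Delta=N^{-o(1)}$ the running time is almost linear in the input size, with probability $0.99$, once the average support is at least $r+n/m$. In contrast, if every item has frequency $1/2$, the expected sum of the uncentered cosines is $\Theta(n^2)$.

### C. Compressed matrix multiplication

Let the rows of $A$ and $B$ now have arbitrary norms in $[1,N^{O(1)}]$, and let $X=AB^T$. Write $X_{-k}$ for $X$ with its $k$ entries of largest magnitude set to zero. Suppose we are given a threshold $\tau>0$ with $\tau^2\ge\|X_{-k}\|_F^2/k$, the error level used in [8], [9]. Then *all entries with*

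$$|X_{ij}|\ge\max\{\tau,\ \Delta\|a_i\|\|b_j\|\}$$

*can be located whp in time $O((N+k)^{1+\varepsilon}\Delta^{-c(\varepsilon)})$.*

To see this, divide the rows into $O(\log N)$ classes, within which norms differ by at most a factor $2$. Skip the pairs of classes in which all products of norms are below $\tau$. In any other pair of classes, all products of norms are at least $\tau/4$. Its squared cosines therefore sum to at most $k+16\|X_{-k}\|_F^2/\tau^2\le17k$. Normalize the rows and apply Corollary 7 to each such pair of classes.

## VI. Conclusion

We have shown that similar pairs of signed vectors can be found in time almost linear in the input size plus the sum of squared similarities, for every threshold $N^{-o(1)}$. The result is asymptotic. It inherits the large constants of fast matrix multiplication, and we have not implemented it. Two questions remain open. The first is whether the exponent of $1/\Delta$ can be made independent of $\varepsilon$. The second is whether a similar bound holds for lift and the overlap coefficient, where an interesting pair can have a very small cosine.
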